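\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\Rel}{\mathbin{\tilde{\mathbf{U}}}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\last}{\mathit{end}}

\begin{document}
\title{A short proof of a controller refinement theorem for linear systems with disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zhu and Yang showed that a strategy on a non-blocking Pola--Tabuada
abstraction of a stable, forward complete linear system with disturbances yields
a controller enforcing an LTL$_{-X}$ formula in continuous time. They assume that
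the grids are fine enough for a precision $\varepsilon$, that the state moves by
at most $\delta$ within a sampling period, and that the strategy enforces the
formula with margin $\delta+\varepsilon$. This paper proves their theorem from one
error identity, one induction on formulas and one selection rule. Once an input
is fixed for each abstract control label, the proof also describes the controller
explicitly.
\end{abstract}

\section{Introduction}

A common way to meet a temporal logic specification is to solve the control
problem on a finite abstraction and carry the solution back to the plant
\cite{tabuada}. For linear systems with disturbances, Pola and Tabuada build such
abstractions on grids and relate them to the sampled plant by alternating
approximate bisimulation \cite{pola}. The relation is only approximate and ignores
what happens between samples, so the abstraction has to satisfy the specification
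with a margin. Margins of this kind are used by Fainekos, Girard, Kress-Gazit and
Pappas for tracking errors \cite{fgkp}, and by Fainekos and Pappas for sampling
errors \cite{fp}.

Zhang, Zhu and Yang treat both errors for Pola and Tabuada's abstractions. Take a
stable, forward complete linear system whose state moves by at most $\delta$ per
sampling period, and a non-blocking abstraction of precision $\varepsilon$. Their
main result \cite[Theorem~5]{zzy} may be summarized thus.
\begin{center}
\textit{A strategy enforcing $\varphi_0$ with margin $\delta+\varepsilon$ on the abstraction\\
has a derived controller enforcing $\varphi_0$ on the plant.}\quad$(*)$
\end{center}
Their proof rests on seven earlier statements. It quotes the bisimilarity theorem
of Pola and Tabuada, and it runs two inductions on formulas, joined by an
intermediate logic. Moreover, their controller may justify successive inputs by
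unrelated abstract histories, so an infinite abstract run has to be extracted
afterwards by a compactness argument.

Later work has shorter soundness proofs for other abstractions. The closest that we
know is due to Li, Liu and Ozay \cite[Theorem~1]{llo}, following Liu and Ozay
\cite{lo}. They quantize the samples, note that the result is an abstract run, and
compare this run with the continuous trajectory in a single induction. Reissig,
Weber and Rungger develop the general theory of refinement through a quantizer
\cite{rwr}. This route does not give $(*)$, because here there may be no quantizer
that turns the samples into a run of the strategy (Example~\ref{ex:quantizer}).
The standard substitute is a controller that stores an abstract state
\cite{tabuada,cgj}. To reach $(*)$ that way, one would combine the bisimilarity
theorem, a refinement theorem for feedback compositions and an induction as in
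\cite{llo}. One would then still have to extend the controller to all the
histories on which \cite{zzy} requires it to be defined.

This paper proves $(*)$ without quoting either theorem. To each history of samples
on which the controller must be defined we attach a nearby abstract history,
subject to one rule: \emph{extend the previous choice whenever possible}. An error
identity shows that, in closed loop, this is always possible. Hence the controller
never stops, and its choices are already the prefixes of one abstract run.
Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\caption{Steps in the proof of $(*)$}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
Task & In \cite{zzy} & Here\\
\hline
Close states stay close and are bisimilar & Theorem 1 (quoted), Proposition 4 & identity (\ref{eq:error})\\
The formula passes to the trajectory & Lemma 4, Theorem 2 & Lemma \ref{lem:logic}\\
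The closed loop follows an abstract run & Lemma 5, Proposition 5, Theorem 4 & rule (K)\\
\hline
\end{tabular}
\end{table}

The ingredients have clear precedents. The error estimate is the one behind
\cite{pola} and \cite[Proposition~4]{zzy}. The induction hypothesis is that of
\cite[Theorem~2]{zzy} and \cite{llo}, and the rule adapts the stored abstract state
of \cite{tabuada}. Our contribution is the shorter argument. It includes the release
operator, whose case is omitted in both of those inductions. The only outside
result used for $(*)$ is the classical compactness of reachable sets, which serves
only to make a distance attained.

Section~\ref{sec:pre} fixes the setting and proves the error estimate.
Section~\ref{sec:ltl} gives the semantics of LTL$_{-X}$, and
Section~\ref{sec:transfer} carries formulas from sequences to trajectories. The main
theorem is proved in Section~\ref{sec:controller}, and Section~\ref{sec:end}
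concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\|\cdot\|$ for the maximum norm on $\R^n$ and for the induced matrix
norm, $\mathcal{B}_\rho(x)$ for the closed ball of radius $\rho$ about $x$, and
$\mathbf{d}_h$ for the Hausdorff distance. For $S\subseteq\R^n$, put
$[S]_\eta=S\cap\eta\mathbb{Z}^n$. The non-empty finite strings over $S$ form $S^+$,
and the infinite ones form $S^\omega$. The letters of a string $s$ are
$s[0],s[1],\dots$, and the last one, if any, is $s[\last]$. Prefixes are always
non-empty. Apart from notation, the definitions below are those of \cite{zzy}.

\subsection{Linear systems and their sampling}

The plant is
\[
\Sigma:\ \dot x=\mathbf{A}x+\mathbf{B}u+\mathbf{G}v,\qquad
x\in X\subseteq\R^n,\ u\in U,\ v\in V,
\]
with control $u$ and disturbance $v$. Inputs are measurable, and the equation is
understood almost everywhere. Its solution from $x$ is
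\[
\xi(t,x,\bu,\bv)=e^{\mathbf{A}t}x+\int_0^t e^{\mathbf{A}(t-t')}
\bigl(\mathbf{B}\bu(t')+\mathbf{G}\bv(t')\bigr)\,dt'.
\]
A trajectory of $\Sigma$ is a solution $\bx:[0,\infty)\to X$ for some inputs with
values in $U$ and $V$.

\textbf{Convention.} \textit{The sets $U$ and $V$ are non-empty and compact, and $X$
is a polytope containing $0$. The system is asymptotically stable and forward
complete, the latter meaning that solutions starting in $X$ stay in $X$ under all
inputs with values in $U$ and $V$.}

Fix a period $\tau>0$. Let $A_\tau$ and $B_\tau$ be the sets of measurable maps from
$[0,\tau]$ to $U$ and to $V$, and put
\[
M=e^{\mathbf{A}\tau},\qquad r(\bu)=\xi(\tau,0,\bu,0),\qquad d(\bv)=\xi(\tau,0,0,\bv).
\]

\begin{definition}\cite{pola}
The sampling system $T_\tau(\Sigma)$ has states $X$, control labels $A_\tau$,
disturbance labels $B_\tau$ and transitions
\[
x\xrightarrow{\bu,\bv}x'\quad\text{iff}\quad x'=Mx+r(\bu)+d(\bv).
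\]
\end{definition}

A transition system is \emph{non-blocking} if every state has a successor under
every pair of labels. By forward completeness, $T_\tau(\Sigma)$ is non-blocking.

\subsection{Finite abstraction of $\Sigma$}

\begin{definition}\cite{pola}\label{def:abs}
Let $\eta,\mu>0$. An abstraction $T\in T_{\tau,\eta,\mu}(\Sigma)$ has states
$Q=[X]_\eta$, finite sets $A,B\subseteq[\R^n]_\mu$ of control and disturbance labels
with
\[
\mathbf{d}_h(A,r(A_\tau))\le\mu/2,\qquad \mathbf{d}_h(B,d(B_\tau))\le\mu/2,
\]
and transitions
\[
q\xrightarrow{a,b}q'\quad\text{iff}\quad\|Mq+a+b-q'\|\le\eta/2.
\]
\end{definition}

We take $T$ to be non-blocking. This belongs to the setting of \cite{zzy}, where
bisimilarity, and hence the notion of a derived controller, is defined only for
non-blocking systems. It is presented there as a consequence of forward
completeness. We list it as a hypothesis because Example~\ref{ex:block} shows that
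it is not automatic, and that $(*)$ is false without it.

Say that $\bu$ and $a$ \emph{match} if $\|r(\bu)-a\|\le\mu/2$, and that $\bv$ and $b$
match if $\|d(\bv)-b\|\le\mu/2$. By Neustadt's theorem \cite{neustadt}, the states
that a linear system reaches at a fixed time from a fixed state, under measurable
inputs with values in a compact set, form a compact set. So $r(A_\tau)$ and
$d(B_\tau)$ are compact, and the distances in Definition~\ref{def:abs} are attained.
In other words, \emph{every label of either system matches some label of the other}.

\begin{definition}\cite{pola,zzy}\label{def:bis}
A relation $R\subseteq X\times Q$ is an alternating $\varepsilon$-approximate
bisimulation if every $(x,q)\in R$ satisfies the following.

(i) $\|x-q\|\le\varepsilon$.

(ii) For each $\bu\in A_\tau$ there is $a\in A$ such that, for every transition
$q\xrightarrow{a,b}q'$, some transition $x\xrightarrow{\bu,\bv}x'$ has $(x',q')\in R$.

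(iii) For each $a\in A$ there is $\bu\in A_\tau$ such that, for every transition
$x\xrightarrow{\bu,\bv}x'$, some transition $q\xrightarrow{a,b}q'$ has $(x',q')\in R$.

We write $x\sim_\varepsilon q$ if some such $R$ contains $(x,q)$, and we extend
$\sim_\varepsilon$ letter by letter to strings of equal length.
\end{definition}

The parameters will be tied to the precision $\varepsilon$ by
\begin{equation}\label{eq:par}
\|M\|\varepsilon+\mu+\eta/2\le\varepsilon.
\end{equation}

\begin{lemma}\label{lem:step}
Let $T\in T_{\tau,\eta,\mu}(\Sigma)$ be non-blocking, assume (\ref{eq:par}), and let
$x\in X$, $q\in Q$.

(1) If $\|x-q\|\le\varepsilon$ and the transitions $x\xrightarrow{\bu,\bv}x'$ and
$q\xrightarrow{a,b}q'$ have matching labels, then $\|x'-q'\|\le\varepsilon$.

(2) $x\sim_\varepsilon q$ if and only if $\|x-q\|\le\varepsilon$.
\end{lemma}
\begin{IEEEproof}
(1) The four terms on the right of
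\begin{equation}\label{eq:error}
x'-q'=M(x-q)+(r(\bu)-a)+(d(\bv)-b)+(Mq+a+b-q')
\end{equation}
have norms at most $\|M\|\varepsilon$, $\mu/2$, $\mu/2$ and $\eta/2$.

(2) Necessity is clause (i). For sufficiency, let
$R=\{(x,q):\|x-q\|\le\varepsilon\}$. In clauses (ii) and (iii), answer each label by
a matching one. The answering transition exists because both systems are
non-blocking, and the new pair lies in $R$ by part (1).
\end{IEEEproof}

\section{The logic LTL$_{-X}$}\label{sec:ltl}

Atomic propositions $p$ are open half-spaces of $\R^n$, taken from a fixed finite
set. A \emph{literal} $\ell$ is $p$ or $\neg p$, and we identify $\neg p$ with the set
$\R^n\setminus p$. Formulas are generated by
\[
\varphi::=\ell\mid\varphi_1\wedge\varphi_2\mid\varphi_1\vee\varphi_2\mid
\varphi_1\Until\varphi_2\mid\varphi_1\Rel\varphi_2,
\]
where $\Until$ is ``until'' and $\Rel$ is ``release''. In both semantics below,
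$\wedge$ and $\vee$ have their usual meaning, and satisfaction with no position given
means satisfaction at $0$.

\subsection{Satisfaction with a margin in the discrete case}

\begin{definition}
For $\sigma\in(\R^n)^\omega$, $\rho>0$ and an integer $i\ge0$:

(1) $\sigma,i\models_\rho\ell$ iff $\mathcal{B}_\rho(\sigma[i])\subseteq\ell$;

(2) $\sigma,i\models_\rho\varphi_1\Until\varphi_2$ iff there is $j\ge i$ such that
$\sigma,j\models_\rho\varphi_2$ and $\sigma,k\models_\rho\varphi_1$ whenever $i\le k<j$;

(3) $\sigma,i\models_\rho\varphi_1\Rel\varphi_2$ iff for each $k\ge i$ with
$\sigma,k\not\models_\rho\varphi_2$ there is $j$ with $i\le j<k$ and
$\sigma,j\models_\rho\varphi_1$.
\end{definition}

In \cite{zzy} the margin is written inside the formula: $tr_\delta$ gives every
literal the margin $\delta$, and $tr^\delta_\varepsilon$ raises it to
$\delta+\varepsilon$. Thus their
$\sigma\models tr^\delta_\varepsilon(tr_\delta(\varphi))$ is, by definition, our
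$\sigma\models_{\delta+\varepsilon}\varphi$.

\subsection{Satisfaction in the continuous case}

\begin{definition}\cite[Definition~11]{zzy}
For $\bx:[0,\infty)\to\R^n$ and $t\ge0$:

(1) $\bx,t\models\ell$ iff $\bx(t)\in\ell$;

(2) $\bx,t\models\varphi_1\Until\varphi_2$ iff, for some $t_2>t_1\ge t$, either

\quad(U1) $\varphi_1$ holds throughout $[t,t_1)$ and $\varphi_2$ holds at $t_1$, or

\quad(U2) $\varphi_1$ holds throughout $[t,t_1]$ and $\varphi_2$ holds throughout $(t_1,t_2]$;

(3) $\bx,t\models\varphi_1\Rel\varphi_2$ iff, for all $t_2>t_1\ge t$, both

\quad(R1) if $\varphi_2$ fails at $t_1$, then $\varphi_1$ holds somewhere in $[t,t_1)$, and

\quad(R2) if $\varphi_2$ fails throughout $(t_1,t_2]$, then $\varphi_1$ holds somewhere in $[t,t_1]$.
\end{definition}

\section{Transferring specifications from sequences to trajectories}\label{sec:transfer}

Let $\kappa(t)=\lfloor t/\tau\rfloor$ be the number of the sampling period containing
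$t$. The lemma of this section involves no dynamics and asks no regularity of $\bx$.

\begin{lemma}\label{lem:logic}
Let $\bx:[0,\infty)\to\R^n$ and $\sigma\in(\R^n)^\omega$ satisfy
$\|\bx(t)-\sigma[\kappa(t)]\|\le\rho$ for all $t\ge0$. Then, for every formula
$\varphi$ and every $t\ge0$,
\[
\sigma,\kappa(t)\models_\rho\varphi\quad\text{implies}\quad\bx,t\models\varphi.
\]
\end{lemma}
\begin{IEEEproof}
Use induction on $\varphi$, for all $t$ at once. For literals, note that
$\bx(t)\in\mathcal{B}_\rho(\sigma[\kappa(t)])$. Conjunction and disjunction are
immediate. For the other two cases, suppose $\sigma,\kappa(t)\models_\rho\varphi$ and
put $\theta_j=\max\{t,j\tau\}$ for $j\ge\kappa(t)$. Then $\kappa(\theta_j)=j$, and
$\kappa(t)\le\kappa(t')<j$ for $t'\in[t,\theta_j)$.

\textbf{Case 1.} $\varphi=\varphi_1\Until\varphi_2$. Take the index $j\ge\kappa(t)$
supplied by the discrete semantics. By induction, $\varphi_1$ holds throughout
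$[t,\theta_j)$ and $\varphi_2$ holds at $\theta_j$. This is (U1).

\textbf{Case 2.} $\varphi=\varphi_1\Rel\varphi_2$. Let $t_2>t_1\ge t$. Under the
premise of (R1) or of (R2), $\varphi_2$ fails at some $t'$ with
$\kappa(t')=\kappa(t_1)$: take $t'=t_1$, or $t'$ slightly larger. By induction,
$\sigma,\kappa(t_1)\not\models_\rho\varphi_2$. Hence $\sigma,j\models_\rho\varphi_1$ for
some $j$ with $\kappa(t)\le j<\kappa(t_1)$. By induction again, $\varphi_1$ holds at
$\theta_j\in[t,t_1)$, which gives the conclusion of either clause.
\end{IEEEproof}

\section{Controller of $\Sigma$ derived from a strategy of the abstraction}\label{sec:controller}

We first recall the remaining notions in the statement of the theorem
\cite[Definitions 16, 18--20]{zzy}.

\begin{definition}
A control strategy of $T$ assigns a non-empty set $f(w)\subseteq A$ to each
$w\in Q^+$. An \emph{outcome} of $f$ from $q_0$ is a string $q_0q_1\cdots$ over $Q$ in
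which every step has the form $q_k\xrightarrow{a,b}q_{k+1}$ with
$a\in f(q_0\cdots q_k)$ and $b\in B$. The finite outcomes form $\Out^+(q_0,f)$, and the
infinite ones form $\Out(q_0,f)$.
\end{definition}

\begin{definition}
A $\tau$-controller $C=(X_0,f_c)$ consists of a set $X_0\subseteq X$ and a partial map
$f_c$ from $X^+$ to $A_\tau$. A map $\bx:[0,\infty)\to X$, with sample histories
$s_k=\bx(0)\bx(\tau)\cdots\bx(k\tau)$, is a \emph{trajectory of $\Sigma$ with $C$} if,
for each $k\ge0$, $f_c(s_k)$ is defined and some $\bv_k\in B_\tau$ satisfies
\begin{equation}\label{eq:loop}
\bx(k\tau+t)=\xi(t,\bx(k\tau),f_c(s_k),\bv_k)\qquad(0\le t\le\tau).
\end{equation}
\end{definition}

\begin{definition}\label{def:derived}
Given $q_0$ and $f$, a \emph{witness} of $s\in X^+$ is a string $w\in\Out^+(q_0,f)$
with $s\sim_\varepsilon w$. Let $D$ be the set of strings having a witness. A
$\tau$-controller $(X_0,f_c)$ is \emph{derived from $q_0$ and $f$} if

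(1) $X_0=X\cap\mathcal{B}_\varepsilon(q_0)$, and

(2) $f_c$ has domain $D$, and each $s\in D$ has a witness $w$ such that $f_c(s)$
matches a label in $f(w)$.
\end{definition}

A prefix of a witness is a witness of the corresponding prefix, so $D$ is closed
under prefixes. The next statement contains \cite[Theorem~5]{zzy}, which assumes
strict inequality in (\ref{eq:par}) and asserts in its first conclusion only that
some trajectory exists.

\begin{theorem}\label{th:main}
Let $\Sigma$ satisfy the Convention, let $\varepsilon,\delta,\tau,\eta,\mu>0$ with
$\|e^{\mathbf{A}\tau}\|\varepsilon+\mu+\eta/2\le\varepsilon$, and let
$T\in T_{\tau,\eta,\mu}(\Sigma)$ be non-blocking. Assume that every trajectory of
$\Sigma$ satisfies
\begin{equation}\label{eq:delta}
\|\bx(t)-\bx(\kappa(t)\tau)\|\le\delta\qquad(t\ge0).
\end{equation}
Let $\varphi_0$ be an LTL$_{-X}$ formula, and let the state $q_0$ and the strategy $f$
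of $T$ be such that $\sigma\models_{\delta+\varepsilon}\varphi_0$ for all
$\sigma\in\Out(q_0,f)$. Then some $\tau$-controller $C=(X_0,f_c)$ derived from $q_0$ and
$f$ has the following properties.

(1) Every initial state in $X_0$, for instance $q_0$, and every sequence of
disturbances $\bv_0,\bv_1,\ldots\in B_\tau$ produce a trajectory of $\Sigma$ with $C$.

(2) Every trajectory of $\Sigma$ with $C$ satisfies $\varphi_0$.
\end{theorem}
\begin{IEEEproof}
Fix a label $\alpha(w)\in f(w)$ for each $w\in Q^+$, and an input $\bu_a$ matching each
$a\in A$. By recursion on length, choose a witness $g(s)$ of each $s\in D$, subject to
the rule
\begin{center}
(K)\quad\textit{if $sx$ has a witness extending $g(s)$, then $g(sx)$ is such a witness.}
\end{center}
Put $X_0=X\cap\mathcal{B}_\varepsilon(q_0)$ and $f_c(s)=\bu_{\alpha(g(s))}$ for $s\in D$.
By construction, $C=(X_0,f_c)$ is derived from $q_0$ and $f$.

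\textbf{Claim.} If $s\in D$ and $s[\last]\xrightarrow{f_c(s),\bv}x$, then $sx\in D$ and
$g(sx)$ extends $g(s)$.

Indeed, let $w=g(s)$, let $b$ match $\bv$, and take any transition
$w[\last]\xrightarrow{\alpha(w),b}q$. Then $wq$ is an outcome, and $x\sim_\varepsilon q$
by Lemma~\ref{lem:step}. So $wq$ is a witness of $sx$, and (K) applies.

(1) By Lemma~\ref{lem:step}, each point of $X_0$ has the witness $q_0$. Starting from
such a point, define $\bx$ by (\ref{eq:loop}), one period at a time. Forward
completeness keeps the state in $X$, and the Claim keeps the sample history in $D$.

(2) Let $\bx$ be a trajectory of $\Sigma$ with $C$. By the Claim, each of
$g(s_1),g(s_2),\dots$ extends its predecessor. So the $g(s_k)$ are the prefixes of one
$\sigma\in\Out(q_0,f)$, and $\|\bx(k\tau)-\sigma[k]\|\le\varepsilon$ for all $k$. With
(\ref{eq:delta}), this gives
\begin{equation}\label{eq:tube}
\|\bx(t)-\sigma[\kappa(t)]\|\le\delta+\varepsilon\qquad(t\ge0).
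\end{equation}
Since $\sigma\models_{\delta+\varepsilon}\varphi_0$, Lemma~\ref{lem:logic} yields
$\bx\models\varphi_0$.
\end{IEEEproof}

This completes the proof of $(*)$. Zhang, Zhu and Yang also state that conclusion (2)
holds for \emph{every} derived controller \cite[Theorem~4]{zzy}. We did not need this,
but it takes only a few more lines.

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:main}, let $C$ be any $\tau$-controller derived
from $q_0$ and $f$. Then every trajectory $\bx$ of $\Sigma$ with $C$ satisfies
$\varphi_0$.
\end{corollary}
\begin{IEEEproof}
Every $s_k$ lies in $D$. Ordered by extension, all the witnesses of $s_0,s_1,\dots$
therefore form an infinite tree with root $q_0$, and each node has at most $|Q|$
children. By K\"onig's lemma, an infinite, finitely branching tree has an infinite
branch. This branch gives $\sigma\in\Out(q_0,f)$ satisfying (\ref{eq:tube}), and
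Lemma~\ref{lem:logic} applies.
\end{IEEEproof}

The whole tree matters here. The proof of \cite[Proposition~5]{zzy} picks one witness
of each length and passes to a nested subsequence. A finite alphabet alone does not
provide such a subsequence, as the strings $01,001,0001,\dots$ show.

\begin{remark}
The conclusion of \cite{zzy} asks how a derived controller can be obtained. Given $f$
and the finitely many inputs $\bu_a$, the controller above can be run as follows. Store
$w=q_0$. In each period apply $\bu_{\alpha(w)}$, measure the new state $x$, and append to
$w$ a state nearest to $x$ in the finite set
\[
\{q\in Q:\ w[\last]\xrightarrow{\alpha(w),b}q\text{ for some }b\in B\}.
\]
By the proof of the Claim, that state is within $\varepsilon$ of $x$, so this choice
obeys (K). The disturbance need not be measured.
\end{remark}

\begin{remark}
Neustadt's theorem only secures the exact constant $\mu/2$ in
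Definition~\ref{def:derived}; the same attainment is used tacitly in
\cite[Lemma~5]{zzy}. If (\ref{eq:par}) holds with slack $\gamma>0$, as it does in
\cite{zzy}, one may define matching with $(\mu+\gamma)/2$ instead. Matching labels then
exist by the definition of $\mathbf{d}_h$, the four terms in (\ref{eq:error}) still
total at most $\varepsilon$, and conclusions (1) and (2) follow as before.
\end{remark}

We end with the two examples announced earlier. Both use $\dot x=-x+u$ with
$X=U=[-1,1]$, $V=\{0\}$ and $\tau=\ln4$, so that $M=1/4$ and $r(A_\tau)=[-3/4,3/4]$. Take
$\mu=3/4$, $A=\{-3/4,0,3/4\}$, $B=\{0\}$ and $\varepsilon=\delta=2$. The Convention and
(\ref{eq:delta}) hold, and (\ref{eq:par}) holds strictly for $\eta<3/2$.

\begin{example}\label{ex:quantizer}
Let $\eta=1$. Then $Q=\{-1,0,1\}$ and $T$ is non-blocking. For $q_0=1$ and $f\equiv\{0\}$,
the only infinite outcome is $1\,0\,0\cdots$. The derived controller that always applies
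the zero input has the trajectory $\bx\equiv0$. No map $X\to Q$ sends its samples to that
outcome, so a quantizer as in \cite{llo} cannot replace $g$.
\end{example}

\begin{example}\label{ex:block}
Let $\eta=5/4$. Then $Q=\{0\}$, and no transition has control label $3/4$, because
$3/4>\eta/2$. For $f\equiv\{3/4\}$ the set $\Out(0,f)$ is empty. So $f$ vacuously enforces
$p\wedge\neg p$ with any margin, although no trajectory satisfies this formula. Hence the
non-blocking hypothesis cannot be dropped, here or in \cite{zzy}.
\end{example}

\section{Conclusion and future work}\label{sec:end}

Under the hypotheses of Theorem~\ref{th:main}, a controller that extends its abstract
history whenever it can keeps the plant within $\delta+\varepsilon$ of a single outcome of
the strategy. Any formula that this outcome satisfies with that margin then holds on the
plant. This proves the theorem of Zhang, Zhu and Yang without an intermediate logic, a
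quoted bisimilarity theorem or an extraction of infinite runs.

The construction takes as given one open-loop input for each abstract control label. We
have not studied how to compute these inputs efficiently, for example when they must be
piecewise constant with few switches.

\end{document}
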